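# A Short Analysis of Nonconvex Variance-Reduced Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Sra, Póczos and Smola (2016) proved that variance reduction lowers the gradient cost of nonconvex Frank-Wolfe on a sum of $n$ functions from $O(n/\epsilon^2)$ to $O(n+n^{2/3}/\epsilon^2)$. We give a short, self-contained proof of this theorem, with the same algorithm, hypotheses and parameters, and with half the constant. The proof treats the variance-reduced method as an ordinary minibatch method whose samples are small because the iterates move slowly. It uses no Lyapunov function and no recursion for the gradient error. The same paper claims two further improvements, one for a SAGA variant and one for methods that reuse a fixed sample. We show by counterexample that both are false as stated, and we derive valid replacements from the same short argument.

## 1 Introduction

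Consider the problem

$$\min_{x\in\Omega}F(x),\qquad F(x)=\begin{cases}\mathbb E_z[f(x,z)] & \text{(stochastic)},\\ \frac1n\sum_{i=1}^n f_i(x) & \text{(finite-sum)},\end{cases}\tag{1}$$

where $\Omega\subset\mathbb R^d$ is convex and compact, and $F$ is smooth but need not be convex. Frank-Wolfe methods access $\Omega$ only by minimizing linear functions over it, which is often much cheaper than projecting.

Reddi, Sra, Póczos and Smola (2016), henceforth RSPS, analyzed several stochastic Frank-Wolfe methods for (1). Their central conclusion is that variance reduction beats the deterministic method on finite sums. It is established by their Theorem 3, on the algorithm SVFW, which we take as the main theorem. Their proof adds to $F$ a time-varying multiple of the distance to a snapshot point. It chooses the multipliers by a backward recursion, and then telescopes within epochs and across them.

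All of this can be omitted. A Frank-Wolfe step of size $\gamma$ moves the iterate by at most $\gamma D$, where $D$ bounds the diameter of $\Omega$, however poor the gradient estimate is. If the snapshot is $k$ steps old and the components are $L$-smooth, every sampled gradient difference therefore has norm at most $L\gamma Dk$. The elementary analysis for bounded stochastic gradients then applies unchanged.

**Main Contributions.** We prove one minibatch inequality (Theorem 1) and obtain the main theorem from it by substitution (Theorem 2). The result of RSPS for their basic method SFW also follows (Corollary 1). Both results are proved at full strength.

The other two theorems of RSPS cannot be proved as stated. We disprove their Theorem 4, on SAGAFW, and their Theorem 5, on SVFW-S and SAGAFW-S. In particular, we do not recover the claimed rates $O(n+n^{1/3}/\epsilon^2)$ and $O(1/\epsilon^{8/3})$. Figure 1 lists what holds instead. The proof of the main theorem does not depend on the counterexamples.

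### 1.1 Related Work

Lacoste-Julien (2016) proved the $O(1/\epsilon^2)$ iteration bound for deterministic nonconvex Frank-Wolfe. The estimators considered here are SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014). Hazan and Luo (2016) combined SVRG with Frank-Wolfe for convex problems, and Weber and Sra (2019) extended SFW and SVFW to manifolds.

The closest general analysis is that of Nazykov et al. (2024), also adopted by Nandhan et al. (2026). It covers more estimators than ours, including biased ones. It does so through two coupled recursions with six parameters and a Lyapunov function. Their Corollary 3.7 already has the dependence on $n/b^{3/2}$ of our Theorem 3, for a slightly different SAGA scheme. Beznosikov et al. (2024) reported an apparent error in the SAGAFW proof and listed $O(n/\epsilon^2)$ for that method. We know of no earlier counterexample to the statement itself.

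The ingredients of our upper bounds are known. The one-step inequality in the proof of Theorem 1 appears in RSPS, and we reprove it. Controlling an estimator through the length of the steps is an idea from SPIDER (Fang et al., 2018). It was used for Frank-Wolfe by Yurtsever et al. (2019), Shen et al. (2019) and Négiar et al. (2020). Shen et al. also separate the descent argument from the choice of estimator. Zhu et al. (2026) analyze unconstrained SAG and SAGA through the staleness of stored gradients. Our simplification is to apply the step bound over the whole age of a stored point, which makes the original SVFW a special case of the minibatch method.

| Algorithm | Gradient cost stated in RSPS | Result here |
|---|---|---|
| SFW | $O(1/\epsilon^4)$ | Proved (Corollary 1) |
| SVFW | $O(n+n^{2/3}/\epsilon^2)$ | Proved (Theorem 2) |
| SAGAFW | $O(n+n^{1/3}/\epsilon^2)$ | False (Theorem 4); a larger batch gives $O(n+n^{2/3}/\epsilon^2)$ (Theorem 3) |
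| SVFW-S | $O(1/\epsilon^{10/3})$ | False (Theorem 5); true with fresh samples (Theorem 6) |
| SAGAFW-S | $O(1/\epsilon^{8/3})$ | False (Theorem 5) |

Figure 1: Status of the guarantees in RSPS. Each positive result uses $O(1/\epsilon^2)$ linear minimizations.

## 2 Preliminaries

Norms are Euclidean, and $\|x-y\|\le D$ for all $x,y\in\Omega$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\Omega$. In the finite-sum setting, each $f_i$ is $L$-smooth, and hence so is $F$. In the stochastic setting, $F$ is $L$-smooth, $\mathbb E_z\nabla f(x,z)=\nabla F(x)$ and $\|\nabla f(x,z)\|\le G$.

**Convergence criterion.** Stationarity is measured by the Frank-Wolfe gap

$$\mathcal G(x)=\max_{v\in\Omega}\langle\nabla F(x),x-v\rangle .$$

A random point $x$ is *$\epsilon$-accurate* if $\mathbb E\,\mathcal G(x)\le\epsilon$. Write $\Delta=F(x_0)-\min_\Omega F$. We assume $\Delta>0$, since otherwise $\mathcal G(x_0)=0$ and the step sizes below vanish.

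**Oracle model.** We count evaluations of $\nabla f(x,z)$ (SFO calls), evaluations of $\nabla f_i(x)$ (IFO calls), and linear minimizations over $\Omega$ (LO calls). The $O(\cdot)$ notation displays only the dependence on $n$ and $\epsilon$.

**The iteration.** The methods differ only in how they form the gradient estimate $g_t$.

> **Algorithm 1.** Given $x_0\in\Omega$, $T\ge1$ and $\gamma\in(0,1]$, repeat for $t=0,\dots,T-1$:
>
> 1. Form $g_t$.
> 2. Choose $v_t\in\arg\min_{v\in\Omega}\langle g_t,v\rangle$.
> 3. Set $x_{t+1}=x_t+\gamma(v_t-x_t)$.
>
> Return $x_a$, with $a$ drawn independently and uniformly from $\{0,\dots,T-1\}$.

Each step has length at most $\gamma D$, so on every run

$$\|x_t-x_{t-k}\|\le k\gamma D\qquad(0\le k\le t).\tag{2}$$

**Step sizes.** Following RSPS, fix any $\beta\ge2\Delta/(LD^2)$. For $\theta\ge1/2$, put

$$\gamma_\theta=\sqrt{\frac{\Delta}{TLD^2\theta\beta}},\qquad R=(1+\beta)D\sqrt{\frac{L\Delta}{T\beta}} .$$

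Then $\gamma_\theta\le1$, and direct substitution gives

$$\frac{\Delta}{\gamma_\theta T}+\theta LD^2\gamma_\theta=\sqrt\theta\,R.\tag{3}$$

## 3 Algorithms

### 3.1 Stochastic Setting

We begin with minibatch estimates, allowing an offset that is known before the batch is drawn.

**Theorem 1.** *Let $F$ be $L$-smooth, and run Algorithm 1 with $g_t=\mu_t+\frac1b\sum_{j=1}^b\xi_{t,j}$. Suppose that, conditionally on the past, $\mu_t$ is fixed, the $\xi_{t,j}$ are i.i.d., and $g_t$ has mean $\nabla F(x_t)$. Suppose also that $\mathbb E\|\xi_{t,1}\|^2\le\sigma_t^2$ for numbers $\sigma_0,\dots,\sigma_{T-1}\ge0$ with average $\bar\sigma$. Then*

$$\mathbb E\,\mathcal G(x_a)\le\frac{\Delta}{\gamma T}+\frac{LD^2\gamma}{2}+\frac{D\bar\sigma}{\sqrt b}.$$

*Proof.* Let $\eta_t=\nabla F(x_t)-g_t$. For each $v\in\Omega$ we have $\langle g_t,v_t-v\rangle\le0$, and hence $\langle\nabla F(x_t),v_t-v\rangle\le D\|\eta_t\|$. Integrating the Lipschitz bound for $\nabla F$ along the step gives $F(x_{t+1})\le F(x_t)+\gamma\langle\nabla F(x_t),v_t-x_t\rangle+LD^2\gamma^2/2$. Therefore

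$$\mathcal G(x_t)\le\langle\nabla F(x_t),x_t-v_t\rangle+D\|\eta_t\|\le\frac{F(x_t)-F(x_{t+1})}{\gamma}+\frac{LD^2\gamma}{2}+D\|\eta_t\| .$$

Averaging over $t$ yields, for arbitrary estimates $g_t$,

$$\mathbb E\,\mathcal G(x_a)\le\frac{\Delta}{\gamma T}+\frac{LD^2\gamma}{2}+\frac DT\sum_{t<T}\mathbb E\|\eta_t\|.\tag{4}$$

Given the past, $-\eta_t$ is the average of the $b$ centered samples. These are independent, and centering does not increase a second moment. Hence

$$(\mathbb E\|\eta_t\|)^2\le\mathbb E\|\eta_t\|^2\le\frac1b\,\mathbb E\|\xi_{t,1}\|^2\le\frac{\sigma_t^2}{b}.\tag{5}$$

Substituting (5) into (4) finishes the proof. □

SFW takes $\mu_t=0$ and $\xi_{t,j}=\nabla f(x_t,z_{t,j})$, with fresh independent samples $z_{t,j}$.

**Corollary 1** (RSPS, Theorem 2 and Corollary 1). *With $b=T$ and $\gamma=\gamma_{1/2}$, SFW satisfies $\mathbb E\,\mathcal G(x_a)\le R/\sqrt2+GD/\sqrt T$. It is $\epsilon$-accurate after $O(1/\epsilon^4)$ SFO calls and $O(1/\epsilon^2)$ LO calls.*

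*Proof.* Use Theorem 1 with $\sigma_t=G$, and then (3). It suffices to take $T=O(1/\epsilon^2)$, and the run draws $T^2$ samples. □

The bound in RSPS has $\sqrt2R$ in place of $R/\sqrt2$.

### 3.2 Finite-sum Setting

Both finite-sum methods keep, for each index $i\in[n]=\{1,\dots,n\}$, an earlier iterate $\alpha_t^i$, which we call its *anchor*. They draw a list $I_t$ of $b$ independent uniform indices and use

$$g_t=\frac1n\sum_{i=1}^n\nabla f_i(\alpha_t^i)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(\alpha_t^i)\big).\tag{6}$$

This estimate is conditionally unbiased and has the form required by Theorem 1, with the first term as $\mu_t$. (The pseudocode in RSPS has misprints. Formula (6) is the estimator that their variance lemmas analyze.)

#### SVFW Algorithm

SVFW computes a full gradient every $m$ steps. All anchors equal the latest snapshot: $\alpha_t^i=x_{t-(t\bmod m)}$.

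**Theorem 2** (main theorem; RSPS, Theorem 3). *Let each $f_i$ be $L$-smooth. For any $m,T\ge1$, SVFW with $b=m^2$ and $\gamma=\gamma_1=\sqrt{\Delta/(TLD^2\beta)}$ satisfies*

$$\mathbb E\,\mathcal G(x_a)\le R=\frac{D}{\sqrt{T\beta}}\sqrt{L\Delta}\,(1+\beta).$$

*Proof.* By smoothness and (2), every sampled difference in (6) has norm at most $\sigma_t=L\gamma D\,(t\bmod m)$. Thus $\bar\sigma\le L\gamma Dm/2$. Since $\sqrt b=m$, Theorem 1 gives $\mathbb E\,\mathcal G(x_a)\le\Delta/(\gamma T)+LD^2\gamma$, which equals $R$ by (3). □

RSPS obtain $2R$, under the additional assumption that $m$ divides $T$.

**Corollary 2.** *With $m=\lceil n^{1/3}\rceil$, SVFW is $\epsilon$-accurate after $O(n+n^{2/3}/\epsilon^2)$ IFO calls and $O(1/\epsilon^2)$ LO calls.*

*Proof.* The run makes at most $n\lceil T/m\rceil+2m^2T$ IFO calls, and $T=O(1/\epsilon^2)$ suffices. □

#### SAGAFW Algorithm

SAGAFW starts with all anchors at $x_0$. At step $t$ it draws a second, independent list $J_t$ of $b$ independent uniform indices. It sets $\alpha_{t+1}^i=x_t$ for $i\in J_t$ and leaves the other anchors unchanged. Thus $\alpha_t^i=x_{\tau(t,i)}$, where $\tau(t,i)$ is the last $k<t$ with $i\in J_k$, or $0$ if there is none.

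**Theorem 3.** *Let each $f_i$ be $L$-smooth, let $b\le n$, and put $\theta=\frac12+3n/b^{3/2}$. For every $\gamma\in(0,1]$, SAGAFW satisfies*

$$\mathbb E\,\mathcal G(x_a)\le\frac{\Delta}{\gamma T}+\theta LD^2\gamma.\tag{7}$$

*For $\gamma=\gamma_\theta$, the right side is $\sqrt\theta\,R$.*

*Proof.* The age $A=t-\tau(t,i)$ exceeds an integer $k\ge0$ only if $k<t$ and the last $k$ lists $J$ all missed $i$. So $\Pr(A>k)\le(1-1/n)^{bk}\le e^{-bk/n}$. Hence $A$ is stochastically dominated by $1$ plus an exponential variable of mean $n/b$, and

$$(\mathbb EA^2)^{1/2}\le1+\sqrt2\,n/b\le3n/b.$$

By smoothness and (2), Theorem 1 applies with $\sigma_t=3L\gamma Dn/b$. □

**Corollary 3.** *With $b=\lceil n^{2/3}\rceil$ and $\gamma=\gamma_\theta$, SAGAFW is $\epsilon$-accurate after $O(n+n^{2/3}/\epsilon^2)$ IFO calls and $O(1/\epsilon^2)$ LO calls.*

*Proof.* Here $\theta\le7/2$, and the run makes $n+O(bT)$ IFO calls. □

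Theorem 4 of RSPS asserts the bound $2\sqrt{\theta_0}\,R$ at step size $\gamma_{\theta_0}$, where

$$\theta_0=\frac12+\frac{2n^{3/2}}{Tb^{3/2}}.$$

The factor $1/T$ enters when a bound valid for each Lyapunov weight is used for the sum of all $T$ weights. The next result, proved in the Appendix, shows that the statement itself fails.

**Theorem 4.** *Let $n$ exceed a sufficiently large absolute constant. Suppose that $b$ divides $n$ and*

$$n^{1/3}\le b\le n^{2/3},\qquad 4n/b\le T\le n^2,\qquad b/n\le\gamma\le1/2 .$$

*There is an instance with quadratic $f_i$ and with $L=6$, $D=3$, $\Delta=1$ on which SAGAFW satisfies $\mathbb E\,\mathcal G(x_a)\ge10^{-6}/\sqrt b$, however the LO breaks ties.*

To compare with RSPS, take $n=b^3$, $\beta=1$ and any $T$ with $n\le T\le n^{4/3}/135$. Then $\theta_0\le5/2$, so $\gamma_{\theta_0}=(54\theta_0T)^{-1/2}$ lies in $[b/n,1/2]$. The asserted bound is at most $47/\sqrt T\le47n^{-1/2}$, whereas the expected gap is at least $10^{-6}n^{-1/6}$. For large $n$ this contradicts their Theorem 4. It also contradicts their Corollary 3, which promises accuracy $n^{-1/2}$ within $O(n)$ iterations at this batch size.

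Taking $\gamma=b/n$ and $T=n^2$ instead shows that, for the batch sizes in Theorem 4, the coefficient $\theta$ in (7) is optimal up to an absolute constant.

## 4 Variance Reduction in Stochastic Setting

In this section each $f(\cdot,z)$ is $L$-smooth, and a sample may be evaluated at several points. The methods SVFW-S and SAGAFW-S draw $T$ samples once. They then run SVFW or SAGAFW on the empirical average $\hat F$, with step size $\gamma_1$.

Theorem 5 of RSPS asserts that the expected gap for $F$ is at most $2R+GD/\sqrt T$. Its proof applies a variance bound for a fixed point at iterates that depend on the sample. This dependence can prevent convergence altogether. Our example adapts the use of exponentially many directions in overfitting constructions (Shalev-Shwartz et al., 2009; Feldman, 2016; Amir et al., 2021).

**Theorem 5.** *For every $T$ there is an instance with $L=1$, $G=2$, $D=\sqrt2$ and $0<\Delta\le1$ on which both methods, with the admissible choice $\beta=\Delta$, satisfy*

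$$\mathbb E\,\mathcal G(x_a)\ge\frac12-\frac3{\sqrt T}.$$

*On this instance, $2R+GD/\sqrt T\le9/\sqrt T$.*

*Proof.* Let $z$ be uniform on $[2T]$. Let $\mathcal K$ be the set of vectors $c\in\mathbb Z_{\ge0}^{2T}$ whose entries sum to $T$, and put $\delta=|\mathcal K|^{-1/2}\le(2T)^{-1/2}$. In $\mathbb R^{\mathcal K}$, with standard basis $(e_c)$, take $\Omega=\operatorname{conv}(\{0\}\cup\{e_c:c\in\mathcal K\})$, $x_0=0$ and

$$f(x,z)=\sum_{c\in\mathcal K}\Big(\tfrac12\,\mathbf 1\{c_z=0\}\,x_c^2-\delta\,\frac{c_z}{\|c\|}\,x_c\Big).$$

The Hessian has norm at most $1$, and $\|\nabla f(x,z)\|\le\|x\|+\delta\sqrt{|\mathcal K|}\le2$. We have $F(0)=0$ and $F\ge-\delta$ on $\Omega$, and all entries of $\nabla F(0)$ are negative. Hence $0<\Delta\le1$. With $\beta=\Delta$ we get $\gamma=(2T)^{-1/2}$ and $2R+GD/\sqrt T\le6\sqrt{2/T}\le9/\sqrt T$.

Let $c^*\in\mathcal K$ record how often each value of $z$ occurs in the sample. Entry $c$ of $\nabla\hat F(0)$ is $-\delta\langle c,c^*\rangle/(T\|c\|)$. No two members of $\mathcal K$ are proportional. By Cauchy-Schwarz, $e_{c^*}$ is therefore the unique LO answer to $\nabla\hat F(0)$.

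For every sampled $z$, the gradient $\nabla f(\cdot,z)$ is constant on the segment $[0,e_{c^*}]$. By induction, (6) always returns $\nabla\hat F(0)$, and $x_t=\rho_te_{c^*}$ with $\rho_t=1-(1-\gamma)^t$.

At least half of the entries of $c^*$ vanish, so

$$\mathcal G(x_t)\ge\langle\nabla F(x_t),x_t\rangle\ge\tfrac12\rho_t^2-\delta\ge\tfrac12-(1-\gamma)^t-\delta .$$

The average over $t$ is at least $\frac12-\frac1{\gamma T}-\delta\ge\frac12-\frac3{\sqrt T}$. □

The rate claimed for SVFW-S does hold if samples are redrawn, as in the SCSG method of Lei et al. (2017). Every $m$ steps, set $\tilde x=x_t$ and let $\tilde g$ be the average of $T$ fresh stochastic gradients at $\tilde x$. At each step, draw $b$ further fresh samples and use

$$g_t=\tilde g+\frac1b\sum_{j=1}^b\big(\nabla f(x_t,z_{t,j})-\nabla f(\tilde x,z_{t,j})\big).$$

**Theorem 6.** *With $b=m^2$ and $\gamma=\gamma_1$, this method satisfies $\mathbb E\,\mathcal G(x_a)\le R+GD/\sqrt T$.*

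*Proof.* The error $g_t-\nabla F(x_t)$ is the sum of $\tilde g-\nabla F(\tilde x)$ and the centered average of the $b$ differences. Apply the calculation (5) to each part, using (2) for the second. This gives

$$\mathbb E\|\eta_t\|\le\frac G{\sqrt T}+\frac{L\gamma D\,(t\bmod m)}{m}.$$

Now use (4) and (3). □

**Corollary 4.** *With $m=\lceil T^{1/3}\rceil$, this method is $\epsilon$-accurate after $O(1/\epsilon^{10/3})$ SFO calls and $O(1/\epsilon^2)$ LO calls.*

*Proof.* It makes $T\lceil T/m\rceil+2m^2T=O(T^{5/3})$ SFO calls, and $T=O(1/\epsilon^2)$ suffices. □

## 5 Discussion

In gradient descent with SVRG, the length of a step depends on the gradient estimate. The error of that estimate depends in turn on the lengths of earlier steps. A Lyapunov function is a natural way to handle this feedback. For Frank-Wolfe, (2) bounds the motion before any error is estimated, so the feedback never has to be analyzed. The whole proof of the main theorem consists of (2), the descent bound (4) and the variance bound (5).

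The argument also explains the batch sizes. The sampling error is of the same order as the curvature term once $\sqrt b$ is comparable to the age of the anchors. A budget of about $b$ gradients per step gives ages of about $n/b$, for SVRG and SAGA alike. Equating the two gives $b\approx n^{2/3}$. RSPS asked why their rates for these methods differ. Theorem 4 shows that the smaller of the two stated bounds was incorrect.

Our counterexamples concern specific algorithms and parameter ranges, and their dimension grows with $n$ or $T$. This suffices to refute dimension-free guarantees. They are not oracle lower bounds, and they leave open what sample reuse can achieve in a fixed dimension.

## Appendix

We prove Theorem 4. A tridiagonal quadratic, of the kind used in the lower bounds of Nesterov (2004), serves as a clock. It makes one coordinate $s$ oscillate, so that many anchors are always out of date. The resulting noise keeps another coordinate $y$ away from its optimal value $0$.

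We use the inequality of Hoeffding (1963): an average of $b$ independent variables, each lying in an interval of length $\ell$, differs from its mean by $\kappa$ or more with probability at most $2e^{-2b\kappa^2/\ell^2}$.

**Step 1: the instance.** Put $r=n/b$, $\lambda=1/(100\sqrt b)$ and $\chi_k=\lfloor k/(2r)\rfloor\bmod2$. Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$, and let $p_k=(e_k,\chi_k)$. Write $x=(w,s,u,y,q)$ and take $\Omega=W\times Q\times[0,1]$, where

$$W=\operatorname{conv}\{0,p_0,\dots,p_T\},\qquad Q=\{(u,y)\in\mathbb R^n\times\mathbb R:\|u\|\le y\le1\}.$$

The squared diameter of $\Omega$ is at most $3+4+1<9$, and $s\in[0,1]$ throughout $\Omega$. Define

$$f_i(x)=\phi(w)+su_i+\lambda y+q,\qquad\phi(w)=2\sum_{k=0}^Tw_k^2-\sum_{k=0}^{T-1}w_kw_{k+1}.$$

Each $f_i$ is $6$-smooth, and $\phi\ge0$. Let $\bar u=\frac1n\sum_iu_i$. For large $n$ we have $|s\bar u|\le y/\sqrt n\le\lambda y/2$, so $\min_\Omega F=F(0)=0$. Start from

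$$(w,s)=\gamma p_0,\qquad(u,y)=(0,1),\qquad q=1-2\gamma^2-\lambda.$$

Then $\Delta=1$. Comparing $x$ with the point obtained by setting $(u,y)=(0,0)$ gives

$$\mathcal G(x)\ge s\bar u+\lambda y\ge\lambda y/2.\tag{8}$$

Let $N_{t,i}$ be the multiplicity of $i$ in $I_t$. The $y$-component of (6) is $\lambda$, and its $u$-component $h_t$ has entries

$$h_{t,i}=\frac{N_{t,i}}b\big(s_t-s_{\tau(t,i)}\big)+\frac{s_{\tau(t,i)}}n.\tag{9}$$

The LO acts separately on the three factors of $\Omega$. Let $(u_t',y_t')$ be its answer on $Q$. If $\|h_t\|<\lambda$, this answer is $(0,0)$. Otherwise $u_t'=-y_t'h_t/\|h_t\|$, and $y_t'=1$ whenever $\|h_t\|>\lambda$. In every case,

$$|u_{t,i}'|\le\frac{|h_{t,i}|}{\lambda}\le\frac1\lambda\Big(\frac{N_{t,i}}b+\frac1n\Big).\tag{10}$$

**Step 2: the entries of $u$ stay small.** Put $M_{t,i}=\sum_{k<t}(1-\gamma)^{t-1-k}N_{k,i}$. Unrolling the update, and using (10) and $\gamma n\ge b$, gives

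$$|u_{t,i}|\le\frac{\gamma}{\lambda b}\,(M_{t,i}+1).$$

The variable $M_{t,i}$ is a sum of independent $[0,1]$-valued variables, one for each draw. Its mean is at most $b/(n\gamma)\le1$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^{M_{t,i}}\le e^2$. By Markov's inequality and a union bound, the event

$$\mathcal E_1=\{|u_{t,i}|\le\gamma/12\text{ for all }t<T\text{ and }i\in[n]\}$$

fails with probability at most $nTe^{3-\lambda b/12}$.

The $s$-component of (6) is a signed sum of three averages of such entries. On $\mathcal E_1$ it therefore has absolute value at most $\gamma/4$.

**Step 3: the clock follows a fixed path.** Define

$$(\hat w_t,\hat s_t)=\gamma\sum_{k=0}^t(1-\gamma)^{t-k}p_k.$$

We have $\partial_k\phi(w)=4w_k-w_{k-1}-w_{k+1}$, with missing coordinates read as zero. At $w=\hat w_t$ and for $k\le t$, we have $w_{k-1}\le w_k\le\gamma$ and $w_{k+1}\le2w_k$. The coordinates beyond $t$ vanish. Hence, for $t<T$,

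$$\partial_{t+1}\phi(\hat w_t)=-\gamma,\qquad0\le\partial_k\phi(\hat w_t)\le4\gamma\quad(k\ne t+1).\tag{11}$$

Let $\mathcal E_2$ be the event that, for all $t<T$ and $0\le k\le T$,

$$\Big|\frac1b\sum_{i\in I_t}\partial_k\phi(\hat w_{\tau(t,i)})-\frac1n\sum_{i=1}^n\partial_k\phi(\hat w_{\tau(t,i)})\Big|<\frac\gamma4 .$$

The times $\tau(t,i)$ depend only on the lists $J$. Conditioning on those lists and applying Hoeffding's inequality with $\ell=5\gamma$ shows that $\mathcal E_2$ fails with probability at most $2T(T+1)e^{-b/200}$. Since $b\ge n^{1/3}$ and $T\le n^2$, the event $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $255/256$ for large $n$.

On $\mathcal E$ we have $(w_t,s_t)=(\hat w_t,\hat s_t)$ for all $t\le T$, by induction. This holds at $t=0$. Suppose it holds up to some time $t<T$. The LO objective at each vertex $p_k$ then differs from $\partial_k\phi(\hat w_t)$ by less than $\gamma/4+\gamma/4$. By (11), it is below $-\gamma/2$ at $p_{t+1}$ and above $-\gamma/2$ at all other vertices of $W$, including $0$. So the LO must return $p_{t+1}$, which completes the induction.

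**Step 4: the noise is often large.** Split time into consecutive blocks of length $2r$, starting at $0$. Call a time *late* if it lies in the second half of its block. Since $\chi_k$ is constant on each block, every late $t$ satisfies

$$|\hat s_t-\chi_t|\le(1-\gamma)^r\le1/e.$$

The values of $\hat s$ at late times of consecutive blocks therefore differ by at least $1-2/e>1/4$.

Fix a late $t$ with $2r\le t<T$. Let $Z$ count the distinct $i\in I_t$ for which $\tau(t,i)$ is a late time of the preceding block. An index $i$ is counted when three independent events occur:

- It appears among the $n$ draws for the lists $J$ in the late half of the preceding block. This has probability at least $1/2$.
- It is missed by the at most $2n$ draws for the lists $J$ in the current block before time $t$. This has probability at least $(1-1/n)^{2n}\ge1/16$.
- It appears in $I_t$. This has probability at least $1-e^{-b/n}\ge b/(2n)$.

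Thus $\mathbb EZ\ge b/64$. Since $Z\le b$, it follows that $\Pr(Z\ge b/128)\ge1/128$.

On $\mathcal E$, formula (9) gives $|h_{t,i}|\ge\frac1{4b}-\frac1n\ge\frac1{8b}$ for every counted index. If also $Z\ge b/128$, then

$$\|h_t\|\ge\frac{\sqrt{b/128}}{8b}>\lambda,$$

and so $y_t'=1$. Consequently $\mathbb Ey_t'\ge\frac1{128}-\frac1{256}=\frac1{256}$.

**Step 5: conclusion.** Let $K=\lfloor T/(2r)\rfloor\ge2$. There are at least $(K-1)r$ late times in $[2r,T)$, and $T<2(K+1)r$. So their number is at least $T/6$. Summing the identity $y_{t+1}-y_t=\gamma(y_t'-y_t)$ and using $y_0=1\ge y_T$ gives $\sum_{t<T}y_t\ge\sum_{t<T}y_t'$. By (8),

$$\mathbb E\,\mathcal G(x_a)\ge\frac\lambda2\cdot\frac16\cdot\frac1{256}>\frac{10^{-6}}{\sqrt b}.\qquad\square$$
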